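# Exact convergence domains of the relaxed-based SOR and AOR methods for symmetric positive definite absolute value equations

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the absolute value equations $Ax-B|x|=b$, where $A$ is symmetric with least eigenvalue at least $\lambda>1$, and $B$ is diagonal with $\|B\|\le 1$. For every order $n\ge3$, we find all parameters for which the relaxed-based SOR method converges on this class, for all right-hand sides and initial vectors. For the relaxed-based AOR method, we find all parameters that work for every order simultaneously. Inside these domains the convergence is R-linear. Outside them we construct nonconvergent orbits with $B=I$. The domains show that under-relaxing the auxiliary variable can destroy convergence. In particular, the relaxed-based Gauss–Seidel method converges for all $\tau\in(0,1]$ and all positive definite equations $Ax-|x|=b$ of order $n$ with $\|A^{-1}\|<1$ if and only if $n\le9$.

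**Keywords** Absolute value equations · Relaxed-based matrix splitting · SOR method · AOR method · Ostrowski–Reich theorem · Convergence domain

**Mathematics Subject Classification** 65F10 · 65H10 · 90C30

## 1 Introduction

This paper concerns splitting iterations for the absolute value equations (AVEs)

$$Ax-B|x|=b, \tag{1}$$

with $A,B\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, and for their standard form

$$Ax-|x|=b. \tag{2}$$

For solvability and the connection with linear complementarity, see Rohn (2004), Mangasarian and Meyer (2006), and the survey of Hladík et al. (2024).

Song and Song (2023) introduced the relaxed-based matrix splitting (RMS) method. It combines a splitting $A=Q-R$ with a relaxation, by a factor $\tau$, of the auxiliary variable $y=|x|$. Its AOR and SOR versions, called RAOR and RSOR, extend the methods of Li (2017) and Li and Wu (2020). Song and Song prove convergence when

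$$\|Q^{-1}R\|+\|Q^{-1}B\|<1$$

and $\tau$ lies in an interval $(0,\tau_0)$ with $\tau_0>1$. They leave the selection of parameters as a problem for further study. Sufficient conditions for a more general scheme were later given by Li et al. (2023). Parameter ranges for the SOR-like and fixed point iterations, which solve a system with $A$ at each step, were studied by Chen et al. (2024) and Liu et al. (2024).

For linear systems, the basic theorem on SOR needs no norm condition: SOR converges for a symmetric positive definite matrix exactly when $0<\omega<2$ (Reich 1949; Ostrowski 1954; Young 1971). Cryer (1971) obtained the same range for projected SOR. We know of no corresponding characterization for RSOR or RAOR.

We give one for symmetric $A$ with least eigenvalue at least $\lambda>1$ and diagonal $B$ with $\|B\|\le1$. Theorem 11 determines the exact domain of $(\omega,\tau)$ for RSOR in each order $n\ge3$. Theorem 14 determines the exact domain of $(\gamma,\omega,\tau)$ for RAOR over all orders. The norm condition can thus be removed on this class, but the conclusion must change: over all orders, $\tau$ has a positive lower bound, whatever $\gamma$ and $\omega$ are. Unlike the theorems of Song and Song, our results need symmetry of $A$ and diagonality of $B$.

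Several tools are borrowed. Lemma 8 is a frequency criterion of the type of Jury and Lee (1964); see also Megretski and Rantzer (1997), Ahmad et al. (2013), and Lessard et al. (2016). The matrices $\lambda I+\epsilon\mathbf 1\mathbf 1^\top$ are known slow cases for cyclic coordinate descent (Lee and Wright 2019; Sun and Ye 2021). Mathias (1993) used generalized circulants to study triangular truncation, and the cosine matrix in Theorem 14 appears in Oswald and Zhou (2017). The main new step is to show that the frequency criterion holds all the way to the parameters at which an oscillating orbit first appears.

Section 2 collects notation and lemmas. Section 3 recalls the methods and constructs oscillating orbits. The convergence domains are established in Sect. 4. Sections 5 and 6 contain examples and conclusions.

## 2 Preliminaries

We write $\|\cdot\|$ for the 2-norm, $\rho$ for the spectral radius, $u^*$ for the conjugate transpose, $\circ$ for the entrywise product, and $\mathbf 1$ for the vector of ones. Positive (semi)definite matrices are understood to be symmetric, and $\succeq$ denotes the semidefinite order. Throughout, $\lambda>1$ and

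$$\mathcal S_n(\lambda)=\{A\in\mathbb R^{n\times n}:A=A^\top\succeq\lambda I\}.$$

Let $A\in\mathcal S_n(\lambda)$, and let $B$ be diagonal with $\|B\|\le1$. Then $\Psi(x)=\frac12x^\top B|x|$ has the 1-Lipschitz gradient $B|x|$. Hence

$$\Phi(x)=\tfrac12x^\top Ax-\Psi(x)-b^\top x$$

is strongly convex, and its minimizer $x^\star$ is the unique solution of (1).

The first three lemmas are known. We include their short proofs.

**Lemma 1** (Householder–John) *If $A=Q-R\succ0$ and $H=Q+Q^\top-A\succ0$, then $\rho(Q^{-1}R)<1$.*

*Proof* We have $A-(Q^{-1}R)^\top A(Q^{-1}R)=(Q^{-1}A)^\top H(Q^{-1}A)\succ0$. □

**Lemma 2** (Taylor et al. 2017) *Let $\Psi$ be any function with a 1-Lipschitz gradient. Put $u=x'-x$ and $w=\nabla\Psi(x')-\nabla\Psi(x)$. Then*

$$\Psi(x')-\Psi(x)\ge\nabla\Psi(x)^\top u+\tfrac12w^\top u+\tfrac14(\|w\|^2-\|u\|^2).$$

*Proof* Take $p=x+(u-w)/2$ in

$$\Psi(x)+\nabla\Psi(x)^\top(p-x)-\tfrac12\|p-x\|^2\le\Psi(p)\le\Psi(x')+\nabla\Psi(x')^\top(p-x')+\tfrac12\|p-x'\|^2.\quad\square$$

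**Lemma 3** *Let $M$ be a real matrix with $\rho(M)>1$. For sufficiently small $\epsilon>0$, every map $f$ satisfying $\|f(x)-Mx\|\le\epsilon\|x\|$ for all $x$ has an unbounded orbit.*

*Proof* Choose $r\in(1,\rho(M))$ that is not the modulus of an eigenvalue. Split $x=x_++x_-$ according to the eigenvalues outside and inside $|z|=r$. In suitable norms, $\|Mx_+\|\ge r_+\|x_+\|$ and $\|Mx_-\|\le r_-\|x_-\|$, with $r_-<r<r_+$. For small $\epsilon$, the map $f$ preserves the cone $\|x_-\|\le\|x_+\|$, and there it multiplies $\|x_+\|$ by at least $r$. □

Let $E$ be the strictly lower triangular matrix of ones, and let $p_\xi=(1,\xi,\dots,\xi^{n-1})^\top$.

**Lemma 4** *If $\xi\ne1$ and $\xi^n=\zeta$, then $(I+\zeta E+E^\top)p_\xi=\frac{\zeta-1}{\xi-1}p_\xi$.*

*Proof* For $0\le l<n$, the corresponding component on the left is $\zeta\frac{\xi^l-1}{\xi-1}+\frac{\xi^n-\xi^l}{\xi-1}=\frac{\zeta-1}{\xi-1}\xi^l$. □

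## 3 Relaxed-based matrix splitting method and its oscillating orbits

For a splitting $A=Q-R$ with $Q$ nonsingular and for $\tau>0$, the RMS method is

$$\begin{cases}x^{k+1}=Q^{-1}(Rx^k+By^k+b),\\ y^{k+1}=(1-\tau)y^k+\tau|x^{k+1}|.\end{cases}\tag{3}$$

Write $A=D-L-U$, with $D$ diagonal, $L$ strictly lower triangular, and $U$ strictly upper triangular. The RAOR method takes $Q=(D-\gamma L)/\omega$, with $\gamma\in\mathbb R$ and $\omega\ne0$. The RSOR method is the case $\gamma=\omega$, and the relaxed-based Gauss–Seidel method is the case $\gamma=\omega=1$.

We call (3) *convergent* for $(A,B)$ if $(x^k,y^k)\to(x^\star,|x^\star|)$ for all $b,x^0,y^0$. It is *convergent on $\mathcal S_n(\lambda)$* if this holds for every $A\in\mathcal S_n(\lambda)$ and every diagonal $B$ with $\|B\|\le1$. The necessity proofs below use only $B=I$, so the domains are the same for the AVEs (2).

Put

$$\alpha=\frac{2-\omega}{\omega},\qquad\kappa=\frac{2-\tau}{\tau},\qquad K=2Q-A,\qquad H=Q+Q^\top-A.$$

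For symmetric $A$, the matrix $H$ is the symmetric part of $K$. For RAOR,

$$H=\frac{2-\gamma}{\omega}D+\frac{\gamma-\omega}{\omega}A.\tag{4}$$

For $0<\tau<2$ and $|z|=1$, define

$$W(z)=\frac{z-1+\tau}{\tau z}\,[(z-1)Q+A].$$

Thus $W(1)=A$ and $W(-1)=-\kappa K$. If $z=e^{i\theta}$ with $|\theta|<\pi$, we set $t=\tan(\theta/2)$. Substituting $z=(1+it)/(1-it)$ gives

$$\phi W(z)=A+itK,\qquad\text{where}\quad\phi=m(1-i\kappa t),\quad m=\frac{1+t^2}{1+\kappa^2t^2}.\tag{5}$$

**Lemma 5** *Let $0<\tau<2$, let $B$ be any real matrix, and let $\Sigma$ be diagonal with entries $\pm1$. If $W(z)u=B\Sigma u$ for some $u\ne0$ and some $z\ne1$ with $|z|=1$, then (3) has a nonconvergent orbit for some $b$.*

*Proof* Scale $u$ so that $\|u\|_\infty\le1$, and put $b=A\Sigma\mathbf 1-B\mathbf 1$. The sequences

$$x^k=\Sigma\mathbf 1+\operatorname{Re}(z^ku),\qquad y^k=\mathbf 1+\operatorname{Re}\Big(\frac{\tau z^{k+1}}{z-1+\tau}\Sigma u\Big)$$

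satisfy $|x^k|=\Sigma x^k$ and (3), and $x^k$ does not converge. □

**Lemma 6** *Suppose that RAOR is convergent on $\mathcal S_n(\lambda)$. Then*

$$0<\omega<2,\qquad0<\tau<2,\qquad\lambda\alpha\kappa>1.\tag{6}$$

*Moreover, $\rho(Q^{-1}R)\le1$ for the AOR splitting of every positive semidefinite matrix of order $n$ with positive diagonal.*

*Proof* Let $A\succ0$, and apply the method to $cAx-|x|=0$ with $c$ large. In the variables $(x,c^{-1/2}y)$, the iteration differs from the linear map $\operatorname{diag}(Q^{-1}R,(1-\tau)I)$ by $O(c^{-1/2})$ times the norm of its argument. Lemma 3 gives $\rho(Q^{-1}R)\le1$ and $\tau\le2$. The semidefinite case follows by continuity. Taking $A=I$ gives $0<\omega\le2$.

Hence $d=\lambda\alpha\kappa\ge0$. If $d\le1$, take $A=\lambda I$, $B=I$, and $b=-(\lambda d+1)\mathbf 1$. Then

$$x^k=(-d+(-1)^k)\mathbf 1,\qquad y^k=(1-\lambda\alpha(-1)^k)\mathbf 1$$

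satisfy $|x^k|=(1-d(-1)^k)\mathbf 1$ and form an orbit of period two. Therefore $d>1$, which also excludes $\omega=2$ and $\tau=2$. □

We now apply Lemma 4 to the AOR splitting. For any complex $z$,

$$(z-1)Q+A=T\circ A,\qquad T=\frac{z-1}{\omega}I+I+\zeta E+E^\top,\qquad\zeta=1+\frac\gamma\omega(z-1).$$

If $\xi^n=\zeta$ and $\xi\ne1$, then

$$Tp_\xi=\frac{z-1}{\omega}\Big(1+\frac{\gamma}{\xi-1}\Big)p_\xi.\tag{7}$$

In the setting of (5), $A+itK=\widetilde T\circ A$ with $\widetilde T=(1-it)T$. The diagonal entries of $\widetilde T$ equal $1+i\alpha t$, and its eigenvalue on $p_\xi$ is

$$\mu(\xi)=\frac{it}{\omega}\Big(2-\gamma+\gamma\frac{\xi+1}{\xi-1}\Big).\tag{8}$$

In particular, for $A=\lambda I+\epsilon\mathbf 1\mathbf 1^\top$ with $\epsilon\ge0$,

$$\phi W(z)p_\xi=[\lambda(1+i\alpha t)+\epsilon\mu(\xi)]\,p_\xi.\tag{9}$$

The order $n$ enters our results through the function

$$c_n(t)=\tan\frac{\pi-\arctan t}{n},\qquad t\ge0,\quad n\ge3.$$

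For RSOR and $0<\theta<\pi$, we have $\zeta=z$. Its $n$th roots are $\xi_j=e^{i(\theta+2\pi j)/n}$, $0\le j<n$, and

$$\mu(\xi_j)=t\Big(\cot\frac{\theta+2\pi j}{2n}+i\alpha\Big),\qquad\operatorname{Re}\mu(\xi_j)\ge\operatorname{Re}\mu(\xi_{n-1})=-\frac{t}{c_n(t)}.\tag{10}$$

**Lemma 7** *Consider the SOR splitting of $A\in\mathcal S_n(\lambda)$, with $n\ge3$ and $0<\omega<2$. Let $t>0$, $\|u\|=1$, and $Z=u^*(A+itK)u$. If $0\le\beta<\alpha c_n(t)$, then*

$$\operatorname{Im}Z+\beta\operatorname{Re}Z\ge\lambda(\alpha t+\beta),$$

*with equality only if $Z=\lambda(1+i\alpha t)$.*

*Proof* The vectors $p_{\xi_j}$ are orthogonal, so $\widetilde T=\frac1n\sum_j\mu(\xi_j)p_{\xi_j}p_{\xi_j}^*$. Put $C=A-\lambda I\succeq0$ and $P_j=\operatorname{diag}(p_{\xi_j})$. Then

$$Z=\lambda(1+i\alpha t)+\frac1n\sum_j\mu(\xi_j)\,u^*P_jCP_j^*u.$$

Each $u^*P_jCP_j^*u$ is nonnegative, and $\operatorname{Im}\mu(\xi_j)+\beta\operatorname{Re}\mu(\xi_j)>0$ by (10). □

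## 4 Convergence analysis

For $\eta\ge1$, $|z|=1$, and $w=W(z)u$, define

$$F_z(u)=u^*Hu+\operatorname{Re}\Big(\frac{z+1-\tau}{z-1+\tau}\,u^*w\Big)+\frac\eta2(\|w\|^2-\|u\|^2).\tag{11}$$

The fraction in (11) equals $(\kappa+it)/(1+i\kappa t)=(1-\phi)/(it)$. Also, (5) gives $t\,u^*Hu=\operatorname{Im}(\phi\,u^*w)$. Hence, for $z\ne1$,

$$F_z(u)=\cot\frac\theta2\,\operatorname{Im}(u^*w)+\frac\eta2(\|w\|^2-\|u\|^2),\tag{12}$$

where the case $z=-1$ follows by continuity.

**Lemma 8** *Let $A\in\mathcal S_n(\lambda)$, let $B$ be diagonal with $\|B\|\le1$, and let $H\succ0$ and $0<\tau<2$. Suppose that, for some $\eta\ge1$, we have $F_{e^{i\theta}}(u)>0$ for all $0<\theta\le\pi$ and $u\ne0$. Then (3) is convergent, and the convergence is R-linear.*

*Proof* The form $F_1$ is positive definite because $W(1)=A\succ I$. By conjugation and compactness, there is $c>0$ such that $F_z(u)\ge c\|u\|^2$ on the whole unit circle.

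For $-1\le d\le0$, consider the linear map $M_d:(x,s)\mapsto(x',s')$ given by

$$x'=Q^{-1}(Rx+s),\qquad s'=(1-\tau)s+\tau d\,x'.$$

An eigenvalue $z$ of modulus one would give $W(z)u=du$ with $u\ne0$. This is impossible for $z=1$, and for $z\ne1$ it gives $F_z(u)\le0$ by (12). Since $\rho(M_0)<1$ by Lemma 1, continuity yields $\rho(M_{-1})<1$.

Fix an orbit of (3) and an index $N$. With $s^k=By^k$ and $f^k=\nabla\Psi(x^k)$, the orbit satisfies

$$Qx^{k+1}=Rx^k+s^k+b,\qquad s^{k+1}=(1-\tau)s^k+\tau f^{k+1}.$$

From step $N$ onward, continue these recurrences with $\Psi$ replaced by

$$\widetilde\Psi(x)=\Psi(x^N)+(f^N)^\top(x-x^N)-\tfrac12\|x-x^N\|^2\le\Psi(x).$$

The two functions have the same value and gradient at $x^N$. Let $\Phi^k$ be the value of $\Phi$ at $x^k$, with $\widetilde\Psi$ in place of $\Psi$ when $k\ge N$. Then $\Phi^k\ge\Phi(x^\star)$.

Along the modified orbit, put $u^k=x^{k+1}-x^k$, $w^k=f^{k+1}-f^k$, and $e^k=s^k-f^k$. Then $\|w^k\|\le\|u^k\|$ and

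$$Qu^k=e^k-(Ax^k-f^k-b),\qquad e^{k+1}=(1-\tau)(e^k-w^k).\tag{13}$$

After step $N$ the iteration is affine with linear part $M_{-1}$, so $u^k,w^k,e^k$ decay geometrically. Lemma 2, (13), and $\eta\ge1$ give

$$2(\Phi^k-\Phi^{k+1})\ge(u^k)^\top Hu^k+(w^k-2e^k)^\top u^k+\frac\eta2(\|w^k\|^2-\|u^k\|^2).\tag{14}$$

Let $\varepsilon_k=\|x^k-x^\star\|+\|y^k-|x^\star|\|$ denote the error of the original orbit. The constants below do not depend on $N$ or on the orbit. For $|z|=1$, write $\hat u=\sum_{k\ge0}u^kz^{-k}$, and define $\hat w,\hat e$ likewise. Differencing the first equation of (13) gives

$$Q(u^{k+1}-u^k)+Au^k=e^{k+1}-e^k+w^k.$$

We transform this equation and the second equation of (13). Since $u^0,e^0=O(\varepsilon_0)$, we obtain

$$\hat w=W(z)\hat u+O(\varepsilon_0),\qquad\hat w-2\hat e=\frac{z+1-\tau}{z-1+\tau}\hat w+O(\varepsilon_0),$$

uniformly in $z$. Summing (14) and using Parseval's identity, we find

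$$2(\Phi(x^0)-\Phi(x^\star))\ge\frac1{2\pi}\int_{-\pi}^{\pi}\big[F_z(\hat u)-O(\varepsilon_0\|\hat u\|+\varepsilon_0^2)\big]d\theta\ge\frac c2\sum_k\|u^k\|^2-O(\varepsilon_0^2).$$

The left side is $O(\varepsilon_0^2)$. Letting $N\to\infty$ shows that $\sum_k\|u^k\|^2=O(\varepsilon_0^2)$ along the original orbit.

By (13), the same bound holds for the sums of squares of $w^k$, of $e^k$, and of the residuals. Since $\|Ax-B|x|-b\|\ge(\lambda-1)\|x-x^\star\|$, it holds for $x^k-x^\star$. By (3), it then holds for $y^k-|x^\star|$.

Restarting the orbit at step $j$, we conclude that $S_j:=\sum_{k\ge j}\varepsilon_k^2\le C\varepsilon_j^2$ for a constant $C>1$. Thus $S_{j+1}\le(1-1/C)S_j$. □

The first consequence applies to general splittings.

**Theorem 9** *Let $A\in\mathcal S_n(\lambda)$, let $B$ be diagonal with $\|B\|\le1$, and suppose that $H\succeq hI$ with $h>1$. Then the RMS method converges R-linearly whenever*

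$$\frac2{1+h}\le\tau<\frac{2h}{1+h}.$$

*Proof* The condition says that $\kappa\le h$ and $1/\kappa<h$. Take $\eta=\max\{\kappa,1/\kappa\}$. The modulus $M$ of the fraction in (11) satisfies $M\le\eta$, strictly if $\kappa>1$ and $z\ne1$. For $z\ne1$ and $u\ne0$,

$$F_z(u)\ge h\|u\|^2-M\|u\|\|w\|+\frac\eta2(\|w\|^2-\|u\|^2)\ge\Big(h-\frac\eta2-\frac{M^2}{2\eta}\Big)\|u\|^2>0.$$

Now apply Lemma 8. □

To obtain the exact domain for a fixed order, we need a better choice of $\eta$. It comes from the following property of $c_n$.

**Lemma 10** *Let $n\ge3$ and $\kappa,d>0$, and put $J(v)=c_n(v/\kappa)(v+d/v)$ for $v>0$. If $J'(v_1)\le0$, then $J(v)\ge J(v_1)+J'(v_1)(v-v_1)$ for all $v>0$.*

*Proof* Put $t=v/\kappa$, $\chi=(\pi-\arctan t)/n$, and $c(v)=\tan\chi$. The function $\chi$ is decreasing and convex, with values in $(0,\pi/2)$. Hence $c>0$, $c'<0$, and $c''>0$. Since $\pi/n<2\chi<2\pi/n\le\pi-\pi/n$,

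$$0<\epsilon:=-\frac{vc'}{c}=\frac{2t}{1+t^2}\cdot\frac1{n\sin2\chi}\le\frac1{n\sin(\pi/n)}\le\frac12.$$

With $y=d/v^2$, we have

$$J'=c\,[1-y-\epsilon(1+y)],\qquad J''>\frac{2c}{v}[y-\epsilon(1-y)].$$

If $J'\le0$, then $y\ge1/3$, and so $J''>0$. Thus $J'$ can meet the level $J'(v_1)$ only by crossing it upward, and hence meets it only at $v_1$. The assertion follows. □

For $n\ge3$ and $0<\tau<2$, with $m$ as in (5), define

$$\psi_n(t)=\frac{\kappa tm}{\lambda t+(\lambda+m)c_n(t)},\qquad\alpha_n(\tau,\lambda)=\sup_{t>0}\psi_n(t).\tag{15}$$

Note that $\psi_n(t)\to0$ as $t\to0$, and $\psi_n(t)\to1/(\lambda\kappa)$ as $t\to\infty$.

**Theorem 11** *Let $n\ge3$ and $\lambda>1$. The RSOR method is convergent on $\mathcal S_n(\lambda)$ if and only if*

$$0<\tau<2,\qquad0<\omega<\frac{2}{1+\alpha_n(\tau,\lambda)}.\tag{16}$$

*In this domain the convergence is R-linear.*

*Proof* For $\omega>0$, the upper bound in (16) is equivalent to $\alpha>\alpha_n$.

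*Necessity.* By Lemma 6 we may assume (6). If $\alpha\le\alpha_n$, the two limits of $\psi_n$ show that $\psi_n(t)=\alpha$ for some finite $t>0$. Take

$$A=\lambda I+\frac{(\lambda+m)c_n(t)}{t}\mathbf 1\mathbf 1^\top,\qquad u=p_{\xi_{n-1}}.$$

By (9) and (10),

$$\phi W(z)u=\big(-m+i\alpha[\lambda t+(\lambda+m)c_n(t)]\big)u=-\phi u.$$

Lemma 5, with $B=I$ and $\Sigma=-I$, gives a nonconvergent orbit.

*Sufficiency.* Suppose that $\alpha>\alpha_n$. Then $\lambda\alpha\kappa>1$, and $H=\alpha D\succeq\lambda\alpha I$. If $\lambda\alpha\ge\kappa$, then $\lambda\alpha>1$ and Theorem 9 applies. Otherwise, put

$$q=\kappa^{-2},\qquad a=\lambda\alpha/\kappa,\qquad\delta=a-q,\qquad v=\kappa t.$$

Then $q<a<1$, so $\kappa>1$ and $m\le1$. We verify the hypothesis of Lemma 8 in three steps.

*Step 1: the choice of $\eta$.* Define

$$\Pi(v)=(1+v^2)(\lambda+m)=\lambda+1+(\lambda+q)v^2,$$
$$g(v)=(1+v^2)(m-a)=1-a-\delta v^2,\qquad J(v)=\frac{\alpha c_n(v/\kappa)\Pi(v)}{v}.$$

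The inequality $\alpha>\psi_n(t)$ is equivalent to $J(v)>g(v)$. The function $J-g$ tends to infinity at both ends of $(0,\infty)$, so it has a minimizer $v_1$. There $J'(v_1)=g'(v_1)<0$. As $J$ is a positive multiple of a function covered by Lemma 10,

$$J(v)>g(v_1)+g'(v_1)(v-v_1)=g(v)+\delta(v-v_1)^2\qquad(v>0).$$

Let $v_0=\min\{v_1,\sqrt{(1-a)/\delta}\}$, so that $0\le g(v_0)<1$ and $\delta v_0^2<1$. Put

$$\ell(v)=\max\{0,\ g(v)+\delta(v-v_0)^2\}=\max\{0,\ g(v_0)-2\delta v_0(v-v_0)\}.$$

Then

$$0\le\ell(v)<J(v),\qquad G(v):=\ell(v)-g(v)\ge\delta(v-v_0)^2.\tag{17}$$

Only $\ell<J$ in the case $v_0<v_1$ needs comment. In that case $(v-v_0)^2\le(v-v_1)^2$ for $v\le v_0$, and $\ell(v)=0$ for $v\ge v_0$.

Set

$$r=1+\frac{g(v_0)}{\lambda+a},\qquad\eta=\frac\kappa r.$$

We have $\eta\ge1$, because

$$1\le r\le\frac{\lambda+1}{\lambda+a}\le\frac2{1+q}\le\kappa.$$

Also $r<2$, so $v^2+r<\Pi(v)$.

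*Step 2: a scalar estimate.* Since $\Pi-g=(\lambda+a)(1+v^2)$, we have

$$\bar g:=\frac{(r-1)\Pi(v)}{v^2+r}=\frac{(r-1)g(v)+(1+v^2)g(v_0)}{v^2+r}.$$

Thus $\bar g$ is nonnegative and lies between $g(v)$ and $g(v_0)$. We claim that

$$|\ell-\bar g|\le2\sqrt G.\tag{18}$$

First, (17) and $\delta v_0^2<1$ give

$$|\ell-g(v_0)|\le2\delta v_0|v-v_0|\le2\sqrt G.$$

If $v\le v_0$, then $g(v_0)\le\bar g\le g(v)\le\ell$, and (18) follows. If $v>v_0$, then $g(v)\le\bar g\le g(v_0)$ and $\ell<1$. In this case

$$\bar g-\ell\le g(v_0)-\ell\le2\sqrt G,\qquad\ell-\bar g\le\min\{G,1\}\le\sqrt G.$$

This proves (18).

*Step 3: positivity of $F_z$.* Let $\|u\|=1$. At $z=-1$ we have $\|w\|=\kappa\|Ku\|\ge\lambda\alpha\kappa>1$, so $F_{-1}(u)>0$ by (12).

Suppose that $F_z(u)\le0$ for some $0<\theta<\pi$. Since $|u^*w|\le\|w\|$ and $1/(\eta t)=r/v$, formula (12) gives

$$|u^*w+ir/v|^2\le1+r^2/v^2.$$

Therefore $Z=\phi\,u^*w=u^*(A+itK)u$ lies in the closed disc with center $Z_c=-ir\phi/v$ whose boundary passes through $P=-\phi=m(-1+iv)$. We have

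$$P-Z_c=\varrho(\sigma+i),\qquad\varrho=\frac{m(v^2+r)}v,\qquad\sigma=\frac{(r-1)v}{v^2+r}=\frac{v\bar g}{\Pi}.$$

Put $\beta=v\ell/\Pi$. Maximizing a linear function over the disc gives

$$\begin{aligned}\operatorname{Im}Z+\beta\operatorname{Re}Z&\le m(v-\beta)+\varrho\Big[\sqrt{(1+\sigma\beta)^2+(\beta-\sigma)^2}-(1+\sigma\beta)\Big]\\&\le m(v-\beta)+\frac\varrho2(\beta-\sigma)^2\\&\le m(v-\beta)+\frac{2mvG}{\Pi}.\end{aligned}\tag{19}$$

Here we used $\sigma\beta\ge0$, then (18) and $v^2+r<\Pi$. On the other hand, $0\le\beta<\alpha c_n(t)$ by (17). Lemma 7 therefore gives

$$\operatorname{Im}Z+\beta\operatorname{Re}Z\ge av+\lambda\beta=m(v-\beta)+\frac{(\lambda+m)vG}{\Pi}.\tag{20}$$

Since $m<\lambda$, we must have $G=0$, with equality in (19) and (20). By (18), $\beta=\sigma$. The linear function then attains its maximum over the disc only at $P$, so $\operatorname{Re}Z=-m$. Equality in Lemma 7, however, gives $\operatorname{Re}Z=\lambda$. This contradiction shows that Lemma 8 applies. □

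For $1\le\tau<2$, we have $\psi_n<\kappa m/\lambda\le1/(\lambda\kappa)$. Hence $\alpha_n=1/(\lambda\kappa)$, independently of $n$. The order matters only under under-relaxation, as the next result makes explicit.

**Corollary 12** *Let $n\ge3$ and $0<\omega<2$. The RSOR method is convergent on $\mathcal S_n(\lambda)$ for every $\tau\in(0,1]$ if and only if*

$$\frac{2-\omega}{\omega}>\frac1\lambda\qquad\text{and}\qquad\frac{2-\omega}{\omega}\ge\frac{\cot(\pi/n)}{2\sqrt{\lambda(\lambda+1)}}.\tag{21}$$

*If the second inequality fails, the method fails to be convergent on $\mathcal S_n(\lambda)$ for all sufficiently small $\tau$.*

*Proof* The first inequality is necessary for $\tau=1$. For $v=\sqrt{(\lambda+1)/\lambda}$,

$$\lim_{\kappa\to\infty}\psi_n(v/\kappa)=\frac{v\cot(\pi/n)}{\lambda v^2+\lambda+1}=\frac{\cot(\pi/n)}{2\sqrt{\lambda(\lambda+1)}}.$$

This proves the necessity of the second inequality and the last assertion.

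Conversely, assume (21), and let $\kappa\ge1$. Since $\alpha>1/(\lambda\kappa)$, it suffices to prove $\alpha>\psi_n(t)$ for each $t>0$. If $t\ge1$, then $\kappa m\le1$, so $\psi_n(t)<1/\lambda<\alpha$.

Let $t<1$. Convexity of $c_n$ and $-c_n'(0)/c_n(0)=2/(n\sin(2\pi/n))\le1$ give $c_n(t)\ge(1-t)\tan(\pi/n)$. With $v=\kappa t$, the arithmetic–geometric mean inequality and (21) yield

$$\begin{aligned}(1+v^2)\alpha[\lambda t+(\lambda+m)c_n]&>t(1+v^2)+\alpha c_n(\lambda v^2+\lambda+1)\\&\ge2tv+(1-t)v\ \ge\ (1+t^2)v=(1+v^2)vm.\end{aligned}$$

Thus $\alpha>\psi_n(t)$. □

**Corollary 13** *For $n\ge3$, the relaxed-based Gauss–Seidel method is convergent on $\mathcal S_n(\lambda)$ for every $\tau\in(0,1]$ if and only if*

$$\sin\frac\pi n\ge\frac1{2\lambda+1}.$$

*It is convergent for every $\tau\in(0,1]$ and all AVEs (2) of order $n$ with $A\succ I$ if and only if $n\le9$.*

*Proof* Take $\omega=1$ in (21), and note that $\sin(\pi/9)>1/3>\sin(\pi/10)$. Orders one and two reduce to order three by appending a diagonal block. □

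We finally turn to the three-parameter method.

**Theorem 14** *Let $\lambda>1$. The RAOR method is convergent on $\mathcal S_n(\lambda)$ for every $n$ if and only if*

$$0<\omega\le\gamma\le2,\qquad\frac{2}{1+\lambda\alpha}\le\tau<\frac{2\lambda\alpha}{1+\lambda\alpha}.\tag{22}$$

*In this domain the convergence is R-linear.*

*Proof* If (22) holds, then $\lambda\alpha>1$, and (4) gives $H\succeq\lambda\alpha I$. Theorem 9 applies.

Conversely, suppose that the method is convergent for every $n$. Lemma 6 gives (6), and hence the upper bound on $\tau$. It also excludes eigenvalues $z$ of $Q^{-1}R$ with $|z|>1$ when $A\succeq0$ has positive diagonal. Recall that $z$ is an eigenvalue exactly when $T\circ A$ is singular.

For $A=\mathbf 1\mathbf 1^\top$, taking $\xi=1-\gamma$ in (7) gives the eigenvalue

$$z=1-\omega\frac{1-(1-\gamma)^n}{\gamma}.$$

For $\gamma=0$, the corresponding eigenvalue is $1-n\omega$. Boundedness in $n$ forces $0<\gamma\le2$.

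Suppose that $\gamma<\omega$. Take

$$A=\big(\cos((l-j)\pi/n)\big)_{l,j}=\tfrac12(p_+p_+^*+p_-p_-^*),\qquad p_\pm=p_{e^{\pm i\pi/n}}.$$

For real $s>0$, choose $z$ so that $\zeta=-s^n$. Applying (7) to $\xi=se^{\pm i\pi/n}$ gives

$$(T\circ A)p_s=\frac{z-1}{\omega}\Big(1+\gamma\operatorname{Re}\frac1{se^{i\pi/n}-1}\Big)p_s.$$

This vanishes when $s^2-(2-\gamma)s\cos(\pi/n)+1-\gamma=0$. As $n\to\infty$, this equation has a real root $s=1+O(n^{-2})$. Then $\zeta\to-1$ and $z\to1-2\omega/\gamma<-1$, a contradiction. Thus $\omega\le\gamma$.

It remains to exclude $\lambda\alpha<\kappa$. In that case, the function

$$\beta_0(t)=\frac{t(\kappa m-\lambda\alpha)}{\lambda+m}$$

is positive at some small $t_1>0$. By (6), it is negative for large $t$.

For $t>0$ and $z=(1+it)/(1-it)$, we have $\operatorname{Im}\zeta>0$, and $|\zeta|\ge1$ because $\gamma\ge\omega$. For an integer $j\ge2$, put

$$n=j^2,\qquad\xi=\exp\frac{\operatorname{Log}\zeta-2\pi ij}{n}.$$

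Then $\xi^n=\zeta$, $|\xi|\ge1$, and $\operatorname{Im}\xi<0$. By (8), $\operatorname{Re}\mu(\xi)<0$ and

$$\beta_j(t):=-\frac{\operatorname{Im}\mu(\xi)}{\operatorname{Re}\mu(\xi)}=\frac{(2-\gamma)|\xi-1|^2+\gamma(|\xi|^2-1)}{-2\gamma\operatorname{Im}\xi}\ge0.$$

For fixed $t$, the numerator is $O(j^{-2})$, while $-\operatorname{Im}\xi\sim2\pi/j$. Choose $j$ so large that $\beta_j(t_1)<\beta_0(t_1)$. By continuity, $\beta_j(t)=\beta_0(t)$ for some $t>t_1$.

At this $t$, take $\epsilon=-(\lambda+m)/\operatorname{Re}\mu(\xi)>0$ in (9). We obtain $W(z)p_\xi=-p_\xi$, and Lemma 5 gives a nonconvergent orbit with $B=I$. Hence $\kappa\le\lambda\alpha$, which is the lower bound on $\tau$. □

The interval for $\tau$ in (22) has midpoint 1. Thus relaxation adds no pair $(\gamma,\omega)$ to those that work for all orders with $\tau=1$. Moreover, no convergence theorem covering all of these equations can allow an interval of the form $0<\tau<\tau_0$.

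## 5 Examples

The calculations in this section are exact.

**Example 1** Consider (2) with

$$n=5,\qquad A=\tfrac{10}7I+2\cdot\mathbf 1\mathbf 1^\top,\qquad b=-\tfrac{87}7\mathbf 1,$$

so that $\|A^{-1}\|=7/10$ and $x^\star=-\mathbf 1$. Apply RSOR with $\omega=3/2$. Since $H=\frac87I$, Theorem 9 gives convergence for $14/15\le\tau<16/15$. For $\tau=2/3$, however, the construction in Theorem 11 with $\theta=\pi/3$ gives the orbit of period six

$$x_l^k=-1+\cos\frac{(k-l)\pi}3,\qquad y_l^k=1-\frac67\cos\frac{(k-l)\pi}3+\frac27\cos\frac{(k-l+1)\pi}3.$$

The method converges again for all sufficiently small $\tau$. Indeed, $(z-1)Q+A$ is nonsingular on the unit circle, and its least singular value exceeds one near $z=1$. The factor $|z-1+\tau|/\tau$ is at least one for $\tau\le1$, and it tends to infinity uniformly away from $z=1$ as $\tau\to0$. Hence $\|W(z)u\|>\|u\|$ for small $\tau$, all $|z|=1$, and all $u\ne0$. Lemma 8 then applies with large $\eta$.

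So, for a single equation and a single splitting, the set of convergent values of $\tau$ need not be an interval.

**Example 2** Take the relaxed-based Gauss–Seidel method and the class of positive definite matrices with $\|A^{-1}\|\le1/4$. By Theorem 11 and Corollary 13, its convergence domain is $0<\tau<8/5$ for $3\le n\le28$. For each $n\ge29$, all sufficiently small $\tau$ are excluded. By Theorem 14, the values that work for every order are exactly $2/5\le\tau<8/5$.

**Example 3** Diagonality of $B$ cannot be weakened to symmetry. Fix any $\omega,\tau\in(0,2)$, and choose $n\ge3$ with $\lambda\alpha\tan(\pi/n)<1$. Apply RSOR to

$$A_0=\lambda I+\frac{\lambda c_n(t)}{t}\mathbf 1\mathbf 1^\top.$$

By (9) and (10), $u=p_{\xi_{n-1}}$ is an eigenvector of $W(z)$ with eigenvalue

$$d_1+id_2=\frac{i\lambda\alpha(t+c_n(t))}{\phi}.$$

Its modulus is less than one for small $t>0$. Put

$$A=\begin{bmatrix}A_0&0\\0&A_0\end{bmatrix},\qquad B=\begin{bmatrix}d_1I&d_2I\\d_2I&-d_1I\end{bmatrix},\qquad\Sigma=\begin{bmatrix}I&0\\0&-I\end{bmatrix}.$$

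Then $A\in\mathcal S_{2n}(\lambda)$, $B=B^\top$, and $\|B\|<1$. The vector $(u,-iu)$ satisfies the hypothesis of Lemma 5, so RSOR is not convergent for $(A,B)$.

## 6 Conclusions

For AVEs with $A\succeq\lambda I$, $\lambda>1$, and diagonal $B$ with $\|B\|\le1$, we have determined the convergence domain of RSOR in every order $n\ge3$, and that of RAOR over all orders. Neither domain can be enlarged, even for $B=I$. Under-relaxation is harmless under the norm condition of Song and Song (2023), but on this class it can produce persistent oscillation. For the Gauss–Seidel splitting, this first occurs in order ten.

We have not determined the domain of RAOR for a fixed order when $\gamma\ne\omega$, or the parameters with the best convergence factor inside the domains.

## References

Ahmad NS, Heath WP, Li G (2013) LMI-based stability criteria for discrete-time Lur'e systems with monotonic, sector- and slope-restricted nonlinearities. IEEE Trans Autom Control 58:459–465

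Chen C, Huang B, Yu D, Han D (2024) Optimal parameter of the SOR-like iteration method for solving absolute value equations. Numer Algorithms 96:799–826

Cryer CW (1971) The solution of a quadratic programming problem using systematic overrelaxation. SIAM J Control 9:385–392

Hladík M, Moosaei H, Hashemi F, Ketabchi S, Pardalos PM (2024) An overview of absolute value equations: from theory to solution methods and challenges. arXiv:2404.06319

Jury EI, Lee BW (1964) On the stability of a certain class of nonlinear sampled-data systems. IEEE Trans Autom Control 9:51–61

Lee C-P, Wright SJ (2019) Random permutations fix a worst case for cyclic coordinate descent. IMA J Numer Anal 39:1246–1275

Lessard L, Recht B, Packard A (2016) Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J Optim 26:57–95

Li C-X (2017) A preconditioned AOR iterative method for the absolute value equations. Int J Comput Methods 14:1–12

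Li C-X, Wu S-L (2020) Modified SOR-like method for absolute value equations. Math Probl Eng 2020:9231639

Li X, Chen C, Han D (2023) A generalization of the relaxation-based matrix splitting iterative method for solving the system of generalized absolute value equations. arXiv:2312.10891

Liu J, Luo T, Chen C, Han D (2024) SOR-like iteration and FPI are consistent when they are equipped with certain optimal iterative parameters. arXiv:2412.12608

Mangasarian OL, Meyer RR (2006) Absolute value equations. Linear Algebra Appl 419:359–367

Mathias R (1993) The Hadamard operator norm of a circulant and applications. SIAM J Matrix Anal Appl 14:1152–1167

Megretski A, Rantzer A (1997) System analysis via integral quadratic constraints. IEEE Trans Autom Control 42:819–830

Ostrowski AM (1954) On the linear iteration procedures for symmetric matrices. Rend Mat Appl 14:140–163

Oswald P, Zhou W (2017) Random reordering in SOR-type methods. Numer Math 135:1207–1220

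Reich E (1949) On the convergence of the classical iterative method of solving linear simultaneous equations. Ann Math Stat 20:448–451

Rohn J (2004) A theorem of the alternatives for the equation $Ax+B|x|=b$. Linear Multilinear Algebra 52:421–426

Song J, Song Y (2023) Relaxed-based matrix splitting methods for solving absolute value equations. Comput Appl Math 42:19

Sun R, Ye Y (2021) Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. Math Program 185:487–520

Taylor AB, Hendrickx JM, Glineur F (2017) Exact worst-case performance of first-order methods for composite convex optimization. SIAM J Optim 27:1283–1313

Young DM (1971) Iterative solution of large linear systems. Academic Press, New York
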